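# Why Robust Mean Estimators Must Memorize in Order to Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can resist poisoned data by being robust to it, or by unlearning it once it is found. We determine the cost of having both defenses when the unlearner sees only the trained model and the forget set. Consider mean estimation on $\{-1,1\}^d$ with $\tau$ poisoned points per clean point. Among all deterministic learners that memorize $s$ bits and can unlearn one point, we show that the optimal Euclidean error is
$$
(1+o(1))\,\frac{\pi}{2}\arcsin(\tau)\,\frac{\sqrt d}{\ln s}
$$
throughout the range $\ln d\ll\ln s\ll\sqrt d$. Dimension-free error therefore costs $\exp(\Theta(\sqrt d))$ bits, although robustness alone and unlearning alone each need memory nearly linear in $d$. The lower bound shows that every unlearnable model is a function of a few integer counters, and then constructs poison that hides a mean shift from all of them. It extends to randomized learners whose unlearning guarantee holds conditionally on the trained model. The matching learner stores sums of parities.

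## 1. Introduction

Removing poisoned data is a main reason to want machine unlearning. An audit rarely finds all of the poison (Goel et al., 2024), so a learner should be able to forget the points that are found and tolerate those that are not.

Radić, Singhal, and Sanyal (2026) study *forget-only* unlearning, where deletion must be carried out from the trained model and the forget set. They identify the *deletion gap* as an obstruction: two datasets may give the same model but different models after a common deletion. One of their examples is the median, whose gap is as large as possible. The mean, stored with the sample size, has gap zero but is not robust. This contrast suggests a question about all learners: *Does robustness itself obstruct forgetting, and how much memorization removes the obstruction?*

In one dimension, a histogram is an inexpensive remedy. In dimension $d$, coordinatewise statistics incur error of order $\sqrt d$, while good robust estimators have error independent of $d$. These estimators inspect the data before deciding which statistics to compute. We show that a forget-only learner loses this freedom, and we find the resulting error, including its leading constant.

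**Theorem 1.1 (Informal).** *Allow $\tau\in(0,1)$ poisoned points per clean point. For $\ln d\ll\ln s\ll\sqrt d$, the best error of a deterministic mean estimator that memorizes $s$ bits and supports forget-only unlearning is*
$$
(1+o(1))\,\frac{\pi}{2}\arcsin(\tau)\,\frac{\sqrt d}{\ln s}.
$$

Thus polynomial memory improves on the ordinary mean by only a logarithmic factor. The lower bound needs only single-point Rényi unlearning, and datasets of size polynomial in $s$. The matching learner unlearns any number of points exactly. Theorem 5.3 gives the formal statement.

Section 3 shows that an unlearnable model is determined by sums of fixed features. Section 4 attacks these sums, and Section 5 shows that the attack is optimal.

## 2. Preliminaries

Let $\mathcal X=\{-1,1\}^d$. A dataset is a multiset, identified with its vector of multiplicities. We write $S+B$ for union, $S-U$ for deletion, and $U\le S$ for containment. A point $x$ also denotes the dataset $\{x\}$.

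For a function $\phi$ on $\mathcal X$, put $\phi(S)=\sum_xS(x)\phi(x)$ and $\mathbb E_S\phi=\phi(S)/|S|$. The mean of $S$ is $\mu(S)$. The norm $\|\cdot\|$ is Euclidean, and $u\cdot z=\sum_i u_iz_i$ also for complex vectors. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

**Learning and memorization.** A learner is a deterministic map $\mathcal A$ from datasets of size at most $N$ to a finite model space $\mathcal W$, together with a readout $\hat\mu:\mathcal W\to\mathbb R^d$. The model contains everything kept after training. Its memorization, in bits, is
$$
\operatorname{mem}(\mathcal A)=\max_{P_S}I(\mathcal A(S);S)=\log_2\bigl|\{\mathcal A(S):|S|\le N\}\bigr|.
$$

**Rényi unlearning.** For $\alpha>1$, let $d_\alpha(P,Q)=\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}$, where $D_\alpha$ is the Rényi divergence, and let $\gamma=(\alpha-1)/\alpha$. If $d_\alpha(P,Q)\le\varepsilon$, then every event $E$ satisfies (Mironov, 2017)
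$$
P(E)\le(e^\varepsilon Q(E))^\gamma. \tag{1}
$$

**Definition 2.1.** A learner is *unlearnable* if there are a randomized map $\bar{\mathcal A}$ and parameters $\alpha>1$, $\varepsilon<\infty$, $\eta\ge0$ with $(e^\varepsilon\eta)^\gamma<1/2$ such that, for all $S$, $x\in S$ and $w\in\mathcal W$,
$$
d_\alpha\bigl(\bar{\mathcal A}(\mathcal A(S),x),\ \bar{\mathcal A}(\mathcal A(S-x),\emptyset)\bigr)\le\varepsilon,
\qquad
\mathbb P\bigl(\bar{\mathcal A}(w,\emptyset)\ne w\bigr)\le\eta.
$$

This is the discrete setting of Radić et al. with deletion budget one. The quantity $(e^\varepsilon\eta)^\gamma$ is their bound on the recovery error. If empty requests leave the model unchanged, every finite $\varepsilon$ is allowed.

**Lemma 2.2.** *A learner is unlearnable if and only if it has zero deletion gap, meaning that*
$$
\mathcal A(S_1)=\mathcal A(S_2),\quad U\le S_1,\quad U\le S_2
\quad\Longrightarrow\quad
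\mathcal A(S_1-U)=\mathcal A(S_2-U). \tag{2}
$$

*Proof.* Suppose that $\mathcal A$ is unlearnable and $U=x$. The unlearned model has the same law for $S_1$ and $S_2$. By (1), it equals each of the two retraining targets with probability above $1/2$, so the targets coincide. Induction on $|U|$ gives (2). Conversely, (2) makes $\mathcal A(S-U)$ a function of $(\mathcal A(S),U)$, and this function is an unlearner with $\varepsilon=\eta=0$. □

**Definition 2.3.** A nonempty dataset $G$ is *clean* if its empirical covariance is at most $2I$. For $\tau\in(0,1)$, the *robust error* of a learner is
$$
\operatorname{err}_\tau(\mathcal A)=\max\bigl\|\hat\mu(\mathcal A(G+B))-\mu(G)\bigr\|.
$$
The maximum is over clean $G$ and arbitrary $B$ with $|B|\le\tau|G|$ and $|G+B|\le N$.

**Example 2.4 (Each defense alone).** The model $(|S|,\sum_xS(x)x)$ is unlearnable and uses $O(d\log N)$ bits, but the ordinary mean has robust error of order $\tau\sqrt d$. Without unlearning, one can return the mean of any clean subset of size at least $|S|/(1+\tau)$. For fixed $\tau<1$, this has error $O(1)$ (Steinhardt et al., 2018), and the rounded estimate uses $O(d\log d)$ bits.

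## 3. Unlearnable Models Are Functions of Counters

Cao and Yang (2015) unlearn by storing sums of features and subtracting the deleted terms. We first prove a converse, which holds for any finite data space.

**Theorem 3.1.** *Let $s,n\ge1$ be integers and let $N\ge Cns^2\ln(2s)$. Suppose that $\mathcal A$ is unlearnable and $\operatorname{mem}(\mathcal A)\le s$. Then there are $k\le s$ points $b_1,\dots,b_k$ and a map $\phi:\mathcal X\to\{-1,0,1\}^k$ such that $\phi(b_i)$ is the $i$-th standard basis vector and*
$$
\phi(S)=\phi(S')\quad\Longrightarrow\quad\mathcal A(S)=\mathcal A(S')
\qquad\text{whenever }|S|,|S'|\le n.
$$

Appendix A contains the proof.

*Proof sketch.* A collision gives a substitution of points that leaves the model unchanged. By (2), the substitution remains harmless when other points are removed. It need not remain harmless when points are added, since the learner is not required to support insertions. A second pigeonhole argument shows that any $s+1$ points nevertheless admit one substitution that is harmless in every dataset of moderate size. Take a maximal set admitting no such substitution. Every other point can be traded for a signed combination of its elements, and the coefficients define $\phi$. □

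The points $b_i$ matter for the attack. Each changes one counter by one, so an adversary who makes two counter vectors close can also make them equal.

## 4. Impossibility of Robustness with Little Memorization

For $v\in\mathcal X$ and $\theta\in[-1,1]$, let $P_{\theta v}$ be the product distribution on $\mathcal X$ with mean $\theta v$. The lower bound holds already for typical samples from these distributions.

**Theorem 4.1.** *Let $\tau\in(0,1)$, $\zeta\in(0,1/2]$, and let $s\ge d$ be an integer. Set*
$$
\omega=\frac2\pi\ln\frac{16(s+1)}{\zeta^3},\qquad
\theta=(1-\zeta)\tanh\frac{\arcsin((1-\zeta)\tau)}{\omega},\qquad
n=\Bigl\lceil\frac{1600(s+1)^2}{\zeta^2\tau^2}\Bigr\rceil.
$$
*Suppose that $N\ge Cns^2\ln(2s)$ and that $\mathcal A$ is unlearnable with $\operatorname{mem}(\mathcal A)\le s$. Then there is $v\in\mathcal X$ such that, with probability at least $0.9$ over independent samples $G_\pm\sim P_{\pm\theta v}^{\,n}$, some datasets $B_\pm$ of size at most $\tau n$ satisfy*
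$$
\mathcal A(G_++B_+)=\mathcal A(G_-+B_-).
$$
*Consequently, $\operatorname{err}_\tau(\mathcal A)\ge\theta\sqrt d-\tau/s$.*

The analytic step finds a direction along which every bounded combination of the features varies slowly. It follows the method of Pisier's (1980) bound on the Rademacher projection.

**Lemma 4.2.** *With the parameters of Theorem 4.1, let $V$ be a space of real functions on $\mathcal X$ of dimension at most $s+1$. There is $v\in\mathcal X$ such that every $f\in V$ with $\|f\|_\infty\le1$ satisfies*
$$
\bigl|\mathbb E_{P_{\theta v}}f-\mathbb E_{P_{-\theta v}}f\bigr|\le(2-\zeta)\tau.
$$

Both statements are proved in Appendix B.

*Proof sketch of Theorem 4.1.* Apply Lemma 4.2 to the span of the constants and the features from Theorem 3.1. By duality, slightly less than $\tau n$ fractional poison on each side equalizes the two counter vectors. Round it down and repair the rounding error with the points $b_i$. □

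Randomization does not help if the guarantee must hold for a requester who has already seen the trained model.

**Corollary 4.3.** *Keep the parameters and the condition on $N$ from Theorem 4.1, and let $\mathcal A$ be randomized with $|\mathcal W|\le2^s$. Suppose that*
$$
d_\alpha\bigl(\bar{\mathcal A}(w,x),\mathcal A(S-x)\bigr)\le\varepsilon<\infty
$$
*for all $S$, all $x\in S$, and every $w$ in the support of $\mathcal A(S)$. Suppose also that, for each fixed pair $G,B$ in Definition 2.3, the error exceeds $R$ with probability at most $\beta$, where $(e^\varepsilon\beta)^\gamma<1/2$. Then $R\ge\theta\sqrt d-\tau/s$.*

## 5. An Optimal Robust Learner

The learner stores $|S|$ and the sums $\chi(S)$ for a fixed family of parities $\chi(x)=x_{i_1}\cdots x_{i_j}$. It unlearns by subtraction. Its readout is the center of the smallest ball containing all clean means that are consistent with the model.

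**Theorem 5.1.** *For every $\zeta\in(0,1/2]$ there is $C_\zeta\ge1$ with the following property. If $(1+\zeta)\tau<1$ and $1\le\omega\le\sqrt{\tau d}/C_\zeta$, then some unlearnable learner satisfies*
$$
\operatorname{mem}(\mathcal A)\le C_\zeta\, d^4e^{\pi\omega/2}\ln(2N),
\qquad
\operatorname{err}_\tau(\mathcal A)\le\frac{\arcsin((1+\zeta)\tau)}{(1-\zeta)^2}\cdot\frac{\sqrt d}{\omega}.
$$

The parities are chosen to control moments in all complex directions.

**Lemma 5.2.** *For $\xi\in(0,1)$ and an integer $\ell\ge1$, there is a family of at most $Cd\ell\xi^{-2}\ln(2\ell/\xi)$ parities with the following property. If nonempty datasets $S,S'$ have the same size and the same parity sums, then*
$$
\Bigl|\mathbb E_S\bigl(u\cdot x/\sqrt d\bigr)^j-\mathbb E_{S'}\bigl(u\cdot x/\sqrt d\bigr)^j\Bigr|\le\xi
$$
*for all $j\le\ell$ and all unit vectors $u\in\mathbb C^d$.*

The proofs are in Appendix C.

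*Proof sketch of Theorem 5.1.* Testing one direction at a time bounds the diameter of the set of consistent means, but passing from diameter to radius can lose a factor $\sqrt2$. We bound the radius directly. A few means nearly attain it, so we project onto their span and give the unit ball of that space its hyperbolic metric. Around the hyperbolic center of these means, consider the radial vector field of signed length $\sin(\omega r)$ at distance $r$. This field is bounded by one, which limits the effect of poison. Its holomorphic extension is bounded by $e^{\pi\omega/4}$, so the stored moments determine its average. Comparing averages gives $\sin(\omega r)\le(1+\zeta)\tau$ for the radius $r$. The same holds at all lower frequencies, which bounds $r$. □

Let $E^\star$ be the least robust error of an unlearnable learner with memorization at most $s$.

**Theorem 5.3.** *Fix $\tau\in(0,1)$ and let $d\to\infty$.*

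*(a) If $\ln s/\ln d\to\infty$, $\ln s=o(\sqrt d)$, $N\ge s^5$ and $\ln N=s^{o(1)}$, then*
$$
E^\star=(1+o(1))\,\frac\pi2\arcsin(\tau)\,\frac{\sqrt d}{\ln s}.
$$

*(b) For each fixed $R$ there is $c=c(\tau,R)>0$ such that, for large $d$ and $N\ge d^5$, an unlearnable learner with robust error at most $R$ memorizes more than $\lfloor\min\{e^{c\sqrt d},N^{1/5}\}\rfloor$ bits. Conversely, $e^{O(\sqrt d)}\ln(2N)$ bits suffice for robust error $O(1)$.*

*Proof.* For (a), fix a small $\zeta$. The size condition in Theorem 4.1 eventually follows from $N\ge s^5$. In Theorem 5.1, take
$$
\omega=\frac2\pi\ln\frac{s}{C_\zeta d^4\ln(2N)}=(1-o(1))\frac2\pi\ln s.
$$
The two theorems place $E^\star\ln s/\sqrt d$, up to $o(1)$, between
$$
\frac\pi2(1-\zeta)\arcsin((1-\zeta)\tau)
\quad\text{and}\quad
\frac\pi2(1-\zeta)^{-2}\arcsin((1+\zeta)\tau).
$$
Now let $\zeta\to0$.

For (b), apply Theorem 4.1 with $\zeta=1/2$ and $s=\lfloor\min\{e^{c\sqrt d},N^{1/5}\}\rfloor$. Its lower bound exceeds $R$ if $c$ is small enough. For the converse, fix $\zeta$ with $(1+\zeta)\tau<1$ and take $\omega=\sqrt{\tau d}/C_\zeta$ in Theorem 5.1. □

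**Example 5.4.** Let $N=2^d$ and let up to a third of the data be poisoned, so that $\tau=1/2$. The least memorization that permits error $d^{1/4}$ is $\exp\bigl((\pi^2/12+o(1))\,d^{1/4}\bigr)$ bits.

## 6. Related Work and Discussion

The memorization bounds of Radić et al. (2026) depend on the learner. Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study the memory needed for exact tasks such as empirical risk minimization and realizability testing. For halfspaces, the latter obtain bounds polynomial in $d$ at any fixed deletion budget. Our result optimizes over learners, allows approximate answers, and is superpolynomial at budget one. A key difference is that those two works allow auxiliary memory that need not be unlearned.

Without deletions, robust mean estimation from a stream of independent samples needs only nearly linear memory (Diakonikolas et al., 2022). Statistical-query lower bounds (Diakonikolas et al., 2017) and recent memory–sample tradeoffs (*Memory-Sample Tradeoffs*, 2026) therefore do not exclude dimension-free error with polynomial memory. Our attack shares with the statistical-query bounds the idea of hiding a one-dimensional mixture along an unknown direction. To our knowledge, no superpolynomial memory bound was known for robust mean estimation with deletions.

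Theorem 3.1 is related to the reductions from turnstile streaming to linear sketching (Ganguly, 2008; Li et al., 2014; Kallaugher and Price, 2020), recently extended to streams of polynomial length (*Turnstile Streaming*, 2026). The idea of factoring out collisions comes from that work. Here the learner need not process insertions, and the required dataset size does not depend on $|\mathcal X|$. The maximal set in our proof is the dissociated-set device of additive combinatorics.

The logarithm in our bounds is the one in Pisier's inequality. Bourgain (1984) proved that inequality sharp by sampling parities, an idea we use in Lemma 5.2. Iyer et al. (2020) explain both results. Lemma B.1 adapts Bernstein's inequality for functions of exponential type (Boas, 1954). The radial test is a version of Andrews' sine score (Andrews et al., 1972), and Bahmani (2021) also uses oscillating statistics for robust mean estimation.

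Some restriction on randomness is needed. If the seed is independent of both the poison and the requests, linear sampling sketches (Jowhari et al., 2011) maintain a small random subsample on which a robust estimator can be run. We do not know whether the lower bound survives when a deterministic learner may keep side memory that is exempt from unlearning. We have also not optimized the exponent in $N^{1/5}$, and we make no efficiency claim for the optimal readout.

## References

Andrews, D. F., Bickel, P. J., Hampel, F. R., Huber, P. J., Rogers, W. H., and Tukey, J. W. *Robust Estimates of Location*. Princeton University Press, 1972.

Bahmani, S. Nearly optimal robust mean estimation via empirical characteristic function. *Bernoulli*, 2021.

Boas, R. P. *Entire Functions*. Academic Press, 1954.

Bourgain, J. On martingales transforms in finite dimensional lattices with an appendix on the K-convexity constant. *Mathematische Nachrichten*, 1984.

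Cao, Y. and Yang, J. Towards making systems forget with machine unlearning. In *IEEE S&P*, 2015.

Cherapanamjeri, Y., Garg, S., Rajaraman, N., Sekhari, A., and Shetty, A. The space complexity of learning-unlearning algorithms. In *COLT*, 2025.

Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

Diakonikolas, I., Kane, D. M., Pensia, A., and Pittas, T. Streaming algorithms for high-dimensional robust statistics. In *ICML*, 2022.

Ganguly, S. Lower bounds on frequency estimation of data streams. In *CSR*, 2008.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Sekhari, A., and Zhang, C. Ticketed learning–unlearning schemes. In *COLT*, 2023.

Goel, S., Prabhu, A., Torr, P., Kumaraguru, P., and Sanyal, A. Corrective machine unlearning. *TMLR*, 2024.

Iyer, S., Rao, A., Reis, V., Rothvoss, T., and Yehudayoff, A. An elementary exposition of Pisier's inequality. arXiv:2009.10754, 2020.

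Jowhari, H., Sağlam, M., and Tardos, G. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In *PODS*, 2011.

Kallaugher, J. and Price, E. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020.

Li, Y., Nguyen, H. L., and Woodruff, D. P. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

*Memory-Sample Tradeoffs in High-Dimensional Statistics.* arXiv:2612.42591, 2026.

Mironov, I. Rényi differential privacy. In *CSF*, 2017.

Pisier, G. Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert. *Annales scientifiques de l'ENS*, 1980.

Radić, L., Singhal, V., and Sanyal, A. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

Rudin, W. *Function Theory in the Unit Ball of $\mathbb C^n$*. Springer, 1980.

Steinhardt, J., Charikar, M., and Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

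*Turnstile Streaming Algorithms Might (Still) as Well Be Linear Sketches, for Polynomial-Length Streams.* Preprint, 2026.

## A. Deferred Proofs from Section 3

Put $L=n(2s+1)$ and $t=s+1$. Choose an integer $J=O(s\ln(2s))$ with $2^J>(2J+1)^t$. For a large enough constant in Theorem 3.1, we have $N\ge4JL$. Every dataset below has size at most $2Jt+JL+t\le4JL$.

Call $r\in\mathbb Z^{\mathcal X}$ *invisible at* $Z$ if $Z$ and $Z+r$ are datasets with the same model. Deleting $Z-Z'$ from both and using (2) gives
$$
r\text{ invisible at }Z,\quad 0\le Z'\le Z,\quad Z'+r\ge0
\quad\Longrightarrow\quad r\text{ invisible at }Z'. \tag{3}
$$
Call $r$ *universal* if $\mathcal A(Y+r)=\mathcal A(Y)$ whenever $Y$ and $Y+r$ are both datasets of size at most $L$. If $r$ is universal, so is $-r$.

**Lemma A.1.** *Every set $T$ of $t$ distinct points supports a nonzero universal vector with entries in $\{-1,0,1\}$.*

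*Proof.* Suppose not. Start with $Z_1=2J\mathbf 1_T$ and repeat the following step for $j=1,\dots,J$.

There are $2^{s+1}$ datasets $Z_j+\mathbf 1_I$ with $I\subseteq T$, and at most $2^s$ models. Choose $I\ne I'$ giving the same model and put $r_j=\mathbf 1_I-\mathbf 1_{I'}$. Each of $r_j$ and $-r_j$ is invisible at some dataset containing $Z_j$. Since $r_j$ is not universal, there are datasets $Y_j$ and $Y_j+r_j$ of size at most $L$ with different models. Set $Z_{j+1}=Z_j+Y_j$.

The $2^J$ subset sums of $r_1,\dots,r_J$ lie in $\{-J,\dots,J\}^T$, so two coincide. Let $i$ be the smallest index at which the two subsets differ. Then
$$
r_i=\sum_{j>i}\sigma_jr_j,\qquad\sigma_j\in\{-1,0,1\}.
$$
Start at $Y_i+J\mathbf 1_T$ and add these terms one at a time. Every intermediate vector is nonnegative and at most $Y_i+2J\mathbf 1_T$, hence at most $Z_j$ for every $j>i$. By (3), no step changes the model. Thus $r_i$ is invisible at $Y_i+J\mathbf 1_T$. Another use of (3) makes it invisible at $Y_i$, a contradiction. □

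*Proof of Theorem 3.1.* Let $T=\{b_1,\dots,b_k\}$ be a maximal set supporting no nonzero universal $\{-1,0,1\}$-vector. Lemma A.1 gives $k\le s$. Define $\phi(b_i)$ to be the $i$-th basis vector.

For $x\notin T$, maximality gives a nonzero universal $\{-1,0,1\}$-vector on $T\cup\{x\}$. Its entry at $x$ is nonzero. After changing sign if necessary, we can write it as
$$
r_x=\sum_i\phi_i(x)\mathbf 1_{\{b_i\}}-\mathbf 1_{\{x\}}.
$$
This defines $\phi(x)$.

Let $|S|\le n$. Starting from $S+n\mathbf 1_T$, add $r_x$ once for every occurrence in $S$ of a point $x\notin T$. There are at most $n$ steps, so every intermediate vector is a dataset of size at most $n+2nk\le L$. Universality gives
$$
\mathcal A(S+n\mathbf 1_T)=\mathcal A\Bigl(\sum_i(n+\phi_i(S))\mathbf 1_{\{b_i\}}\Bigr).
$$
If $\phi(S)=\phi(S')$, it follows that $\mathcal A(S+n\mathbf 1_T)=\mathcal A(S'+n\mathbf 1_T)$. Delete $n\mathbf 1_T$ and apply (2). □

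## B. Deferred Proofs from Section 4

**Lemma B.1.** *Let $h$ be holomorphic on a neighborhood of the strip $|\operatorname{Im}w|\le\pi/4$. Suppose that $|h|\le H$ on the strip and $|h|\le1$ on $\mathbb R$. If $a,\omega>0$ and $\omega a<\pi/2$, then*
$$
|h(a)-h(-a)|\le2\sin(\omega a)+\frac{8aH}{\pi\sinh(\pi\omega/4)}.
$$

*Proof.* Integrate
$$
\frac{2a\,h(w)}{(w^2-a^2)\cos(\omega w)}
$$
around the rectangle with sides $\operatorname{Im}w=\pm\pi/4$ and $\operatorname{Re}w=\pm m\pi/\omega$, for a positive integer $m$. On the vertical sides $|\cos(\omega w)|\ge1$, so their contribution vanishes as $m\to\infty$.

On each horizontal line, $|\cos(\omega w)|\ge\sinh(\pi\omega/4)$. By Cauchy–Schwarz,
$$
\int\frac{|dw|}{|w-a||w+a|}\le\int_{\mathbb R}\frac{dt}{t^2+\pi^2/16}=4.
$$
The sum of all residues therefore has modulus at most $8aH/(\pi\sinh(\pi\omega/4))$.

The residues at $\pm a$ add up to $(h(a)-h(-a))/\cos(\omega a)$. The other poles are the real points $t_j=(j+\frac12)\pi/\omega$. Their residues have total modulus at most
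$$
\sum_{j\in\mathbb Z}\frac{2a}{\omega(t_j^2-a^2)}=2\tan(\omega a),
$$
by the partial fraction expansion of the tangent. Multiplying by $\cos(\omega a)\le1$ proves the claim. □

*Proof of Lemma 4.2.* Let $\psi_1,\dots,\psi_D$ be an orthonormal basis of $V$ under the uniform measure. Write $f^{=j}$ for the degree-$j$ part of the Fourier expansion of $f$. By Parseval's identity, the average over $v$ of $\sum_{i,j}\psi_i^{=j}(v)^2$ is $D$. Fix $v$ for which this sum is at most $D$.

Let $f\in V$ with $\|f\|_\infty\le1$. Its coefficient vector in this basis has norm at most one, so Cauchy–Schwarz gives $\sum_jf^{=j}(v)^2\le D$. Define
$$
g(z)=\sum_jf^{=j}(v)z^j.
$$
For real $z\in[-1,1]$, we have $g(z)=\mathbb E_{P_{zv}}f$ and hence $|g(z)|\le1$. For complex $|z|\le\rho:=1-\zeta$,
$$
|g(z)|\le\sqrt{D/(1-\rho^2)}\le H:=\sqrt{(s+1)/\zeta}.
$$

Since $|\tanh w|\le1$ for $|\operatorname{Im}w|\le\pi/4$, Lemma B.1 applies to $h(w)=g(\rho\tanh w)$. Take $a=\arcsin((1-\zeta)\tau)/\omega$, so that $h(\pm a)=g(\pm\theta)$ and $a\le\pi\tau/(2\omega)$.

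Our choice of $\omega$ gives $e^{\pi\omega/4}=4H/\zeta\ge16$. Thus $\omega\ge3$ and $\sinh(\pi\omega/4)\ge1.9H/\zeta$. We obtain
$$
|g(\theta)-g(-\theta)|\le2(1-\zeta)\tau+\frac{4\zeta\tau}{1.9\,\omega}\le(2-\zeta)\tau.\qquad\square
$$

*Proof of Theorem 4.1.* Apply Theorem 3.1 with size parameter $2n$. Let $V=\operatorname{span}\{1,\phi_1,\dots,\phi_k\}$ and $D=\dim V\le s+1$. Take $v$ from Lemma 4.2.

**Sampling.** Let $P=P_{\pm\theta v}$ and $G\sim P^n$. Expanding in an $L_2(P)$-orthonormal basis of $V$ and using Cauchy–Schwarz gives
$$
\mathbb E\sup_{f\in V,\ \|f\|_\infty\le1}|\mathbb E_Gf-\mathbb E_Pf|\le\sqrt{D/n}.
$$
By Markov's inequality, with probability at least $0.9$ the suprema for $G_+$ and $G_-$ add up to at most $20\sqrt{D/n}\le\zeta\tau/2$. On this event,
$$
|\mathbb E_{G_+}f-\mathbb E_{G_-}f|\le2(1-\zeta/4)\tau\,\|f\|_\infty\qquad(f\in V).
$$

**Fractional poison.** By Hahn–Banach, there is $\lambda\in\mathbb R^{\mathcal X}$ with $\|\lambda\|_1\le2(1-\zeta/4)\tau$ and
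$$
\sum_x\lambda(x)f(x)=\mathbb E_{G_+}f-\mathbb E_{G_-}f\qquad(f\in V).
$$
These are $D$ linear constraints. Taking a basic solution of minimum $\ell_1$ norm, we may assume that $\lambda$ has at most $D$ nonzero entries. Since $1\in V$, its positive and negative parts $\lambda^\pm$ have equal mass, at most $(1-\zeta/4)\tau$. Moreover,
$$
\phi(G_++n\lambda^-)=\phi(G_-+n\lambda^+).
$$

**Rounding.** Round $n\lambda^-$ and $n\lambda^+$ down coordinatewise. Each counter now differs between the two sides by an integer of absolute value at most $D$. Equalize counter $i$ by adding copies of $b_i$ to the side where it is smaller. This adds at most $kD\le\zeta\tau n/4$ points in total.

We obtain $B_\pm$ of size at most $\tau n$ with $\phi(G_++B_+)=\phi(G_-+B_-)$. Both datasets have fewer than $2n$ points, so Theorem 3.1 gives equal models.

**The error.** The matrix $\mathbb E_{G_\pm}(x\mp\theta v)(x\mp\theta v)^\top$ dominates the empirical covariance. Its expectation is $(1-\theta^2)I$, and each entry has variance at most $1/n$. Markov's inequality for the squared Frobenius norm shows that each sample is clean except with probability $d^2/n\le1/1600$.

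The variable $(\mu(G_+)-\mu(G_-))\cdot v/\sqrt d$ has mean $2\theta\sqrt d$ and variance at most $2/n$. It is at least $2\theta\sqrt d-6/\sqrt n$ except with probability $1/18$. All these events therefore hold together with positive probability. The common readout is then at distance at least $\theta\sqrt d-3/\sqrt n\ge\theta\sqrt d-\tau/s$ from one of the two clean means. □

*Proof of Corollary 4.3.* Order $\mathcal W$, and let $\mathcal A'(S)$ be the first element in the support of $\mathcal A(S)$. Suppose that $\mathcal A'(S_1)=\mathcal A'(S_2)=w$ and that $x$ belongs to both datasets. Finite symmetric Rényi divergence forces $\mathcal A(S_1-x)$, $\bar{\mathcal A}(w,x)$ and $\mathcal A(S_2-x)$ to have the same support. Hence $\mathcal A'$ satisfies (2).

Apply the preceding proof to $\mathcal A'$. It gives datasets $S_\pm=G_\pm+B_\pm$ with equal counters, fewer than $2n$ points, and clean means at distance at least $2(\theta\sqrt d-\tau/s)$. For any point $x$, the datasets $S_\pm+x$ also have equal counters, so they share a value $w$ under $\mathcal A'$.

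The law of $\bar{\mathcal A}(w,x)$ is therefore $\varepsilon$-close to the laws of both $\mathcal A(S_+)$ and $\mathcal A(S_-)$. By (1), its readout is within $R$ of each clean mean with probability above $1/2$. Some readout is thus within $R$ of both, and the triangle inequality gives the claim. □

## C. Deferred Proofs from Section 5

*Proof of Lemma 5.2.* For each $j\in\{1,\dots,\ell\}$, draw $T$ independent uniform tuples $I=(i_1,\dots,i_j)\in[d]^j$. Include the parities $\chi_I(x)=x_{i_1}\cdots x_{i_j}$. For a unit vector $u$, put $W_I=d^{j/2}u_{i_1}\cdots u_{i_j}$. Then
$$
\mathbb E_I[W_I\chi_I(x)]=(u\cdot x/\sqrt d)^j,\qquad\mathbb E_I|W_I|^2=1.
$$

Replace $W_I$ by zero when $|W_I|>8/\xi$. This changes the first expectation by at most $\xi/8$, and the new weight still does not depend on $x$. Apply Bernstein's inequality to the real and imaginary parts. For fixed $(j,u,x)$, the average of the $T$ truncated terms is within $\xi/8$ of its expectation except with probability $4e^{-cT\xi^2}$.

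Take a net of the complex unit sphere with mesh $\xi/(4\ell)$ and at most $(12\ell/\xi)^{2d}$ elements. For $T=O(d\xi^{-2}\ln(2\ell/\xi))$, a union bound gives one choice of tuples that works for all $j$, all $x$ and all net points. Moving $u$ to the nearest net point changes $(u\cdot x/\sqrt d)^j$ by at most $\xi/4$.

Every such power is therefore uniformly within $\xi/2$ of a linear combination of the chosen parities. That combination has the same average on $S$ and $S'$. □

**Lemma C.1.** *Let $S,S'$ be as in Lemma 5.2, and let $\rho=1-\zeta$. Let $Q$ be a real $K\times d$ matrix with orthonormal rows, and put $z(x)=\rho Qx/\sqrt d$. If $f$ is holomorphic and bounded by $H$ on the open unit ball of $\mathbb C^K$, then*
$$
|\mathbb E_Sf(z(x))-\mathbb E_{S'}f(z(x))|\le H\bigl(\xi\zeta^{-K}+2\rho^\ell/\zeta\bigr).
$$

*Proof.* Expand $f=\sum_jf_j$ into homogeneous polynomials. Cauchy's estimate on complex lines gives $|f_j(z)|\le H\|z\|^j$. If $\sigma$ is the uniform probability measure on the unit sphere of $\mathbb C^K$, orthogonality of monomials (Rudin, 1980, Section 1.4) gives
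$$
f_j(z)=\binom{K+j-1}{j}\int f_j(w)\,(z\cdot\bar w)^j\,d\sigma(w).
$$
Here $z(x)\cdot\bar w=\rho\,u\cdot x/\sqrt d$ for the unit vector $u=Q^\top\bar w$. By Lemma 5.2, the degrees $j\le\ell$ contribute at most
$$
H\xi\sum_{j\ge0}\binom{K+j-1}{j}\rho^j=H\xi\zeta^{-K}.
$$
Since $\|z(x)\|\le\rho$, the remaining degrees contribute at most $2H\rho^\ell/\zeta$. □

**Hyperbolic geometry.** We equip the open unit ball of $\mathbb R^K$ with the Klein metric
$$
\frac{\|dz\|^2}{1-\|z\|^2}+\frac{(z\cdot dz)^2}{(1-\|z\|^2)^2}.
$$
It dominates the Euclidean metric, its geodesics are line segments, and the distance from $0$ to $z$ is $\operatorname{artanh}\|z\|$. For a point $o$ in this ball, put $\kappa=\sqrt{1-\|o\|^2}$ and
$$
m_o(z)=\frac{o-\kappa z-(o\cdot z)\,o/(1+\kappa)}{1-o\cdot z}.
$$
This is a holomorphic involution of the complex unit ball that exchanges $o$ and $0$ (Rudin, 1980, Theorem 2.2.2). On the real ball it is projective, so it preserves convex hulls and the Klein metric.

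*Proof of Theorem 5.1.* Set $\rho=1-\zeta$ and
$$
K=\lceil1/\zeta\rceil,\qquad H=e^{\pi\omega/4},\qquad
\xi=\frac{\zeta^{K+1}\tau}{8H},\qquad
\ell=\Bigl\lceil\frac1\zeta\ln\frac{16H}{\zeta^2\tau}\Bigr\rceil.
$$
With these choices, the bound in Lemma C.1 is at most $\zeta\tau/4$.

Let $\mathcal A(S)$ consist of $|S|$ and the parity sums from Lemma 5.2. It satisfies (2). For large enough $C_\zeta$, the assumption on $\omega$ gives $d\ge K$, $\tau\ge1/d$ and $\omega\le\sqrt d$. Hence $\xi^{-2}=O_\zeta(d^2H^2)$, and both $\ell$ and $\ln(2\ell/\xi)$ are $O_\zeta(\sqrt d)$. There are $O_\zeta(d^4H^2)$ counters, each with at most $2N+1$ values. This proves the memory bound.

Fix a model $w$. Let $\mathcal M$ be the finite set of means $\mu(G)$ over all pairs $G,B$ in Definition 2.3 with $\mathcal A(G+B)=w$. If $\mathcal M$ is empty, the readout is irrelevant. Otherwise let $\hat\mu(w)$ be the center of its smallest enclosing Euclidean ball. We must bound the radius $R$ of this ball.

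**Reduction to $K$ means.** The center is a convex combination of points of $\mathcal M$ at distance $R$. Draw $K$ points independently with these weights. Their average squared distance from their own mean has expectation $(1-1/K)R^2$, and it is at most their squared enclosing radius. Hence some $\mu_1,\dots,\mu_K\in\mathcal M$ have enclosing radius at least $(1-\zeta)R$. Write $\mu_j=\mu(G_j)$, where $S_j=G_j+B_j$ has model $w$.

Choose $Q$ as in Lemma C.1 with all $\mu_j$ in its row space, and put $a_j=\rho Q\mu_j/\sqrt d$. Then $\|a_j\|\le\rho$. Let $o$ and $r$ be the center and radius of a smallest hyperbolic ball containing the $a_j$. Since hyperbolic distance dominates Euclidean distance,
$$
r\ge(1-\zeta)^2R/\sqrt d. \tag{4}
$$

We may assume $r>0$. For the points at distance exactly $r$ from $o$, write $m_o(a_j)=\tanh(r)\,q_j$ with $\|q_j\|=1$. There are probability weights $p_j$ on these indices such that
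$$
\sum_jp_jq_j=0. \tag{5}
$$
Otherwise some direction would have positive inner product with every $q_j$. Moving the center $m_o(o)=0$ slightly in that direction would reduce the radius. By (5), $o$ lies in the convex hull of the $a_j$, so $\|o\|\le\rho$.

**The test function.** Fix $\nu\in[0,\omega]$ and define
$$
F(z)=y\,\frac{\sin\bigl(\nu\operatorname{artanh}\sqrt{y\cdot y}\bigr)}{\sqrt{y\cdot y}},\qquad y=m_o(z).
$$
It has three properties.

1. *$F$ is holomorphic on the complex unit ball, and $\|F\|\le H$ there.* On the unit disc, $|\operatorname{Im}\operatorname{artanh}t|<\pi/4$. So $\sin(\nu\operatorname{artanh}t)$ is odd and bounded by $H$. Its quotient by $t$ is a holomorphic function of $t^2$, and is bounded by $H$ by Schwarz's lemma. Finally, $|y\cdot y|\le\|y\|^2<1$.

2. *On the real ball, $\|F\|\le1$, and $F(a_j)=\sin(\nu r)\,q_j$ for the indices in (5).* Both claims follow from $\sqrt{y\cdot y}=\|y\|$ for real $y$.

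3. *On the real ball of radius $\rho$, the second derivatives of $F$ are $O_\zeta(\omega^2)$.* Write $F(z)=\Psi(\nu\Lambda_o(z))$, where $\Psi(t)=t\sin\|t\|/\|t\|$ and $\Lambda_o(z)=y\operatorname{artanh}\|y\|/\|y\|$. The map $\Psi$ is smooth with bounded first and second derivatives on $\mathbb R^K$. The map $\Lambda_o(z)$ is jointly smooth in $(o,z)$, so its first two derivatives are bounded on the compact set $\|o\|,\|z\|\le\rho$. The chain rule and $\omega\ge1$ give the claim.

**Comparing averages.** Below, averages of $F$ are averages of $F(z(x))$. Because $G_j$ is clean, $z(x)$ has mean $a_j$ on $G_j$ and total variance at most $2K/d$. Taylor's theorem and property 3 give
$$
\|\mathbb E_{G_j}F-F(a_j)\|=O_\zeta(\omega^2/d)\le\zeta\tau/2, \tag{6}
$$
provided $C_\zeta$ is large enough.

Since $|B_j|\le\tau|G_j|$, the functional $(1+\tau)\mathbb E_{S_j}-\mathbb E_{G_j}$ is a nonnegative measure of mass $\tau$. Property 2 gives
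$$
\|(1+\tau)\mathbb E_{S_j}F-\mathbb E_{G_j}F\|\le\tau. \tag{7}
$$

All $S_j$ have the same model. By property 1, Lemma C.1 applies to $q_j\cdot F$, so
$$
|q_j\cdot(\mathbb E_{S_j}F-\mathbb E_{S_1}F)|\le\zeta\tau/4. \tag{8}
$$

Combining (6)–(8), for every index in (5) we get
$$
\sin(\nu r)=q_j\cdot F(a_j)\le(1+\tau)\,q_j\cdot\mathbb E_{S_1}F+(1+\zeta)\tau.
$$
Average with the weights $p_j$. By (5), the first term on the right vanishes, leaving $\sin(\nu r)\le(1+\zeta)\tau<1$. This holds for every $\nu\in[0,\omega]$, so $\omega r\le\arcsin((1+\zeta)\tau)$. Together with (4), this gives the stated bound on $R$. □
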